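# Exact Truncation at a Single Tolerance: Rigidity and Planar Resonance in Linear Time-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-time problems for
$$\dot z=Az+Bu,\qquad |u(t)|\le 1,\qquad z(t)\in\mathbb R^n,\quad n\ge2,$$
where $(A,B)$ is controllable and no eigenvalue of $A$ has positive real part. Exact truncation holds for a state $x$ and a tolerance $\varepsilon$ if the optimal control for reaching the ball $\overline B_\varepsilon(0)$ is an initial piece of the optimal control for reaching the origin. Quan, Wang, Wang and Yan showed that exact truncation for all states and all small tolerances forces $BB^\top$ and $A+A^\top$ to be multiples of the identity. We prove that, for $n\ge3$, exact truncation for all states at one arbitrary tolerance already forces this rigidity. For $n=2$ the only exceptions are pure rotations, at an explicit arithmetic progression of tolerances. If $\operatorname{rank}B\ge2$, the same classification follows from exact truncation on any set of Hausdorff dimension greater than $n-1$. It also follows from exact truncation at $(3n^2+n+2)/2$ generic states chosen independently of the system and the tolerance. Finally, for a nonrigid system of any rank, exact truncation fails at almost every state for all sufficiently small tolerances.

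## 1. Introduction

**The problem.** Let $n\ge 2$, $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. We work with the system
$$\dot z(t)=Az(t)+Bu(t),\qquad z(0)=x,\qquad |u(t)|\le1\ \text{ a.e.},\tag{1.1}$$
where $|\cdot|$ is the Euclidean norm. The standing assumptions are
$$\operatorname{Re}\lambda\le0\quad\text{for every eigenvalue $\lambda$ of }A,\tag{H1}$$
$$\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n.\tag{H2}$$
For $0\le\varepsilon<|x|$, let $T^*_\varepsilon(x)$ be the least time in which $x$ can be steered to $\overline B_\varepsilon(0)=\{|y|\le\varepsilon\}$. The optimal control $u^*_{\varepsilon,x}$ is unique, and $z^*_{\varepsilon,x}$ denotes its trajectory. Put $V_0(x)=T_0^*(x)$ and $V_0(0)=0$. For $\varepsilon>0$, the *truncation set* is
$$E_\varepsilon:=\{x:\ |x|>\varepsilon,\ \ u^*_{\varepsilon,x}=u^*_{0,x}\text{ a.e. on }(0,T^*_\varepsilon(x))\}.$$
We call $(A,B)$ *rigid* if
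$$BB^\top=\beta I_n,\qquad A+A^\top=2aI_n\qquad\text{for some }\beta>0,\ a\le0.\tag{1.2}$$
In dimension one, (H1) and (H2) imply (1.2), which is why we take $n\ge2$.

Quan, Wang, Wang and Yan [9, Theorem 1.1] proved that three properties are equivalent:

- every $x\neq0$ lies in $E_\varepsilon$ for all sufficiently small $\varepsilon$;
- $(A,B)$ is rigid;
- $V_0$ is radial.

We ask what can be concluded from a single set $E_\varepsilon$, and how large this set can be when the system is not rigid.

**Motivation and significance.** A terminal tolerance is usually a fixed number, and only some initial states are of interest. For a nonrigid system, the theorem of [9] provides one state at which exact truncation fails along a sequence of tolerances. It does not exclude exact truncation at a prescribed tolerance, or at most states. Its proof lets $\varepsilon$ tend to zero, so it does not apply when $\varepsilon$ is fixed.

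The answer for a fixed tolerance is in fact different. The harmonic oscillator $\ddot y+y=u$ is not rigid, yet it has exact truncation at $\varepsilon=2$ for every state outside the target. We determine all exceptions of this kind.

**Main results.** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. We call $(A,B,\varepsilon)$ *resonant* if
$$n=2,\qquad A=\omega J,\qquad \varepsilon=\frac{k}{|\omega|}\int_0^\pi\big|B^\top(\cos\theta,\sin\theta)^\top\big|\,d\theta\tag{1.3}$$
for some real $\omega\ne0$ and some integer $k\ge1$.

**Theorem 1.1 (Exact truncation at one tolerance).** *Let $n\ge2$, assume (H1) and (H2), and fix $\varepsilon>0$. The following are equivalent.*

1. *$E_\varepsilon=\{x:|x|>\varepsilon\}$.*
2. *$E_\varepsilon$ contains almost every point outside some bounded set.*
3. *$V_0$ is constant on a nonempty relatively open subset of the sphere $\{|x|=\varepsilon\}$.*
4. *$(A,B)$ is rigid, or $(A,B,\varepsilon)$ is resonant.*

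*If $\operatorname{rank}B\ge2$, they are also equivalent to:*

5. *$E_\varepsilon$ has Hausdorff dimension greater than $n-1$.*

*When (1)–(4) hold, there is $T>0$ such that $\overline B_\varepsilon(0)=\{V_0\le T\}$ and $T^*_\varepsilon(x)=V_0(x)-T$ for all $|x|>\varepsilon$.*

**Remark 1.2.** For $n\ge3$, statement (4) is just rigidity, so exact truncation for all states at one tolerance implies it at every tolerance. For $n=2$, two tolerances with irrational ratio suffice. The threshold $n-1$ in (5) is sharp, and the rank assumption on (5) cannot be removed; see Section 5.

**Corollary 1.3 (A universal finite test).** *Let $n\ge2$ and $N=(3n^2+n+2)/2$. Almost every $(x_1,\dots,x_N)\in(\mathbb R^n)^N$ has the following property. For every $m$, every pair $(A,B)$ satisfying (H1), (H2) and $\operatorname{rank}B\ge2$, and every $\varepsilon>0$, the inclusion $\{x_1,\dots,x_N\}\subset E_\varepsilon$ implies statements (1)–(5).*

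The last result concerns small tolerances and covers every rank.

**Theorem 1.4 (Almost everywhere failure).** *Let $n\ge 2$, assume (H1) and (H2), and suppose that $(A,B)$ is not rigid. For almost every $x$ there is $\varepsilon_x>0$ such that $x\notin E_\varepsilon$ whenever $0<\varepsilon<\varepsilon_x$. If $\operatorname{rank}B\ge2$, then $\{\varepsilon>0:x\in E_\varepsilon\}$ is finite for almost every $x$.*

**Relation to previous work.** The closest work is [9], which introduced exact truncation and the condition (1.2). The equivalences in its main theorem follow from Theorems 1.1 and 1.4. From [9] we take the parametrization of initial states by adjoint vectors, and the idea of comparing the point-target adjoint with the normal to the ball. The last step in the proof of Theorem 1.4 is a version of the terminal expansions in [9, Lemmas 3.1 and 3.3].

The description of time-optimal controls through support functions is classical [8, 12], as are the circular isochrones of the harmonic oscillator. Hautus and Olsder [7] studied when reachable sets determine a system, under conditions that exclude the Euclidean control norm.

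Half-periods of a planar rotation also appear in the work of Trélat and Zuazua [11], as the horizons at which a single-input Gramian is isotropic. Gramians can be isotropic in this way in higher dimensions too: take $A=\operatorname{diag}(J,2J)$, $B=(1,0,1,0)^\top$ and horizon $2\pi$. By Theorem 1.1, the corresponding phenomenon for the constraint $|u|\le1$ is confined to the plane.

Three techniques are borrowed from other subjects. Continuing an integral to complex parameters in order to exclude an algebraic identity is the method used for Newton's problem on integrable ovals; see Vassiliev [13]. The use of nonvanishing Funk–Hecke multipliers is standard in convex geometry [6]. The dimension count behind Corollary 1.3 follows Sontag [10].

**Novelty and contributions.**

*At the level of the problem,* the tolerance is fixed and need not be small, and exact truncation is assumed only on part of the state space.

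*At the level of results,* we classify all systems with exact truncation at one tolerance, including the resonant family. For $\operatorname{rank}B\ge2$ we obtain a sharp dichotomy: $E_\varepsilon$ is either the whole exterior of the ball or has dimension at most $n-1$.

*At the level of method,* we show that a large truncation set forces one controllable set to have a spherical boundary piece. A divisibility argument then gives rigidity unless the drift is skew-symmetric and acts periodically on $BB^\top$. For $n\ge3$ we exclude nonrigid periodic systems by continuing the support function to the complex cone $p_1^2+\dots+p_n^2=0$. One remaining family is treated by harmonic analysis.

## 2. A contact lemma

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$ and put $Q=BB^\top$. A matrix is *scalar* if it is a multiple of $I_n$. A subset of a manifold is *null* if it has Lebesgue measure zero in every chart.

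For $p\ne0$, the function
$$f_p(s):=B^\top e^{-A^\top s}p$$
is analytic, and its zeros are isolated by (H2). For $T,\tau>0$ and $\eta\in\mathbb S$, set
$$u_p:=-\frac{f_p}{|f_p|},\qquad h_T(p):=\int_0^T|f_p(s)|\,ds,\qquad X(p,T):=-\int_0^Te^{-As}Bu_p(s)\,ds,$$
$$X_\varepsilon(\eta,\tau):=\varepsilon e^{-A\tau}\eta+X(e^{A^\top\tau}\eta,\tau).$$
The map $X$ is continuous by dominated convergence. Let $\mathcal C(T)=\{V_0\le T\}$. This is the set of all points $-\int_0^Te^{-As}Bu(s)\,ds$ with $|u|\le1$, so it is compact and convex, with support function $h_T$. The unique maximizer of $\langle p,\cdot\rangle$ on it is $X(p,T)$. Hence
$$\nabla h_T(p)=X(p,T),\qquad \langle p,X(p,T)\rangle=h_T(p)>0.\tag{2.1}$$
Differentiating $h_T(e^{-A^\top t}p)=\int_t^{T+t}|f_p(s)|\,ds$ at $t=0$ gives
$$|f_p(T)|-|f_p(0)|=-\langle AX(p,T),p\rangle.\tag{2.2}$$

**Proposition 2.1 (Basic facts).**

(a) *If $x=X(p,T)$, then $V_0(x)=T$, $u^*_{0,x}=u_p$ on $(0,T)$, and $z^*_{0,x}(t)=X(e^{-A^\top t}p,T-t)$ for $0\le t<T$. Every $x\neq0$ has this form with $p\in\mathbb S$.*

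(b) *Let $0<\varepsilon<|x|$ and $\tau=T^*_\varepsilon(x)$. Then $z^*_{\varepsilon,x}(\tau)=\varepsilon\eta$ for some $\eta\in\mathbb S$. Moreover $u^*_{\varepsilon,x}=u_{e^{A^\top\tau}\eta}$ on $(0,\tau)$, and $x=X_\varepsilon(\eta,\tau)$.*

(c) *In the setting of (b), $\tau<V_0(x)$, and $x\in E_\varepsilon$ if and only if $V_0(x)=\tau+V_0(\varepsilon\eta)$.*

*Proof.* Existence and uniqueness of optimal controls, and the maximum principle in (b), are standard; see [12] and [9, Proposition 2.1]. The formulas for the states follow by variation of constants.

If $x=X(p,T)$ and $t<T$, then $\langle p,x\rangle=h_T(p)>h_t(p)$, so $x\notin\mathcal C(t)$. Thus $u_p$ is optimal; this is [9, Lemma 2.2]. Conversely, let $x\ne0$ and $T=V_0(x)$. For $t<T$ choose $p_t\in\mathbb S$ with $\langle p_t,x\rangle>h_t(p_t)$. A limit point $p$ as $t\uparrow T$ satisfies $\langle p,x\rangle\ge h_T(p)$, so $x=X(p,T)$.

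In (c), $\tau<V_0(x)$ because $z^*_{0,x}$ enters the ball before it reaches the origin. If $x\in E_\varepsilon$, then $\varepsilon\eta=z^*_{0,x}(\tau)$, and (a) gives the equality. If the equality holds, then $u^*_{\varepsilon,x}$ followed by $u^*_{0,\varepsilon\eta}$ is optimal for the point target. Uniqueness gives $x\in E_\varepsilon$. ∎

Below, *definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [4]. We use the following known facts.

- **(D1)** Sets and maps described by first-order formulas in definable objects are definable. Globally subanalytic functions are definable. If $F(y,s)$ is globally subanalytic and integrable in $s$ for each $y$, then $y\mapsto\int F(y,s)\,ds$ is definable ([2]; [1, Theorem 1.3]).
- **(D2)** The domain of a definable map is a finite union of definable $C^1$ submanifolds, on each of which the map is $C^1$. In particular, the dimension of a definable set equals its Hausdorff dimension. Definable maps do not increase dimension [3, 5].
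- **(D3)** In a definable family of sets, the parameters whose fibre has dimension at most $k$ form a definable set $\Pi$. The total space over $\Pi$ has dimension at most $k+\dim\Pi$ [3, Chapter 4].

**Proposition 2.2 (Definability).**

(a) *The set $E_\varepsilon$ depends on $B$ only through $Q$. For $L>0$, let $\mathcal E_L$ consist of the quadruples $(A,Q,\varepsilon,x)$ for which (H1) and (H2) hold, $\|A\|\le L$, $x\in E_\varepsilon$ and $V_0(x)\le L$. Then $\mathcal E_L$ is definable.*

(b) *If $E_\varepsilon$ is null, its Hausdorff dimension is at most $n-1$.*

(c) *The maps $X$ and $X_\varepsilon$ send null subsets of $\mathbb S\times(0,\infty)$ to null subsets of $\mathbb R^n$.*

*Proof.* Conditions (H1) and (H2) are semialgebraic in $(A,Q)$, since $Q$ and $B$ have the same range. For $\|A\|\le L$, $0\le s\le L$ and $Q$ positive semidefinite, the function
$$|f_p(s)|=\langle Qe^{-A^\top s}p,e^{-A^\top s}p\rangle^{1/2}$$
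is globally subanalytic in all its variables. By (D1), $h_T(p)$ is definable in $(A,Q,T,p)$ for $T\le L$. So is the relation $y\in\mathcal C(T)$, which says that $\langle p,y\rangle\le h_T(p)$ for all $p$.

A state $x$ can be steered to $y$ at time $t$ exactly when $x-e^{-At}y\in\mathcal C(t)$. Hence $V_0(x)$, $T_\varepsilon^*(x)$ and the terminal state $\varepsilon\eta$ are definable where $V_0(x)\le L$. By Proposition 2.1(c), $x\in E_\varepsilon$ if and only if $\varepsilon\eta\in\mathcal C(V_0(x)-T^*_\varepsilon(x))$. This proves (a). It also shows that $E_\varepsilon$ is a countable union of definable sets, which gives (b).

The restrictions of $X=\nabla h_T$ and $X_\varepsilon$ to $\mathbb S\times(0,L]$ are definable. Decompose this domain as in (D2). Pieces of dimension less than $n$ have null images. Pieces of dimension $n$ are open in $\mathbb S\times(0,\infty)$, and a $C^1$ map on such a piece preserves null sets. This proves (c). ∎

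The main issue in comparing the two problems is whether a control determines its adjoint vector. We say that $(p,\tau)$ is *determining* if $u_{p'}=u_p$ a.e. on $(0,\tau)$ implies that $p'$ is a positive multiple of $p$.

For $p\ne0$, let
$$K_p:=\{\eta\in\mathbb R^n:\ f_\eta(s)\wedge f_p(s)=0\text{ for all }s\in\mathbb R\},$$
with $f_0=0$. If $\operatorname{rank}B\ge2$, we call $p$ *regular* when $f_p$ has no real zero and $K_p=\mathbb Rp$.

If $\operatorname{rank}B=1$, we write $B=bv^\top$ with $|v|=1$ and put $b(s)=e^{-As}b$, so that $f_p(s)=\langle b(s),p\rangle v$. In this case we call $p$ *regular* when all real zeros of $f_p$ are simple.

In both cases, regularity is preserved by nonzero scalings and by the maps $e^{A^\top t}$.

**Lemma 2.3 (Recovery of the adjoint vector).** *Almost every $p\in\mathbb S$ is regular. Moreover, $(p,\tau)$ is determining in each of the following cases:*

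(a) *$\operatorname{rank}B\ge2$, $p$ is regular and $\tau>0$;*

(b) *$\operatorname{rank}B=1$, and $f_p$ has simple zeros $s_1,\dots,s_{n-1}\in(0,\tau)$ for which the vectors $b(s_j)$ are linearly independent.*

*Proof.* *Step 1. The conditions on the zeros hold almost everywhere.* If $\operatorname{rank}B\ge2$, put $H=\ker B^\top$. If $\operatorname{rank}B=1$, put $H=\{b,Ab\}^\perp$. In both cases $\dim H\le n-2$; in the second case this uses (H2). A vector that violates the condition on the zeros lies in the image of $\mathbb R\times H$ under $(s,y)\mapsto e^{A^\top s}y$. This image is a null cone.

*Step 2. If $\operatorname{rank}B\ge2$, then $K_p=\mathbb Rp$ almost everywhere.* The space $K_p$ is defined by a family of bilinear equations in $(p,\eta)$, and finitely many of them span the family. So $K_p$ is the kernel of a matrix depending linearly on $p$. Let $k=\min_{p\ne0}\dim K_p$. This minimum is attained on an open set $\mathcal G$ of full measure, and the orthogonal projection onto $K_p$ is continuous on $\mathcal G$. Since the zeros of $f_p$ and $f_\eta$ are isolated,
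$$K_\eta=K_p\qquad\text{for all }\eta\in K_p\setminus\{0\}.\tag{2.3}$$

Suppose that $k\ge2$. Choose $p_0\in\mathcal G$ and $\eta_0\in K_{p_0}\setminus\mathbb Rp_0$. On an open interval $I$ where $f_{p_0}\neq0$, we have $f_{\eta_0}=\varphi f_{p_0}$ with $\varphi$ analytic. By (H2), $\varphi$ is not constant. Choose $s_0\in I$ with $\varphi'(s_0)\ne0$, and put $p_1=\eta_0-\varphi(s_0)p_0$. By (2.3), $p_1\in\mathcal G$ and $p_0\in K_{p_1}$. The function
$$\langle f_{p_1},f_{p_0}\rangle=(\varphi-\varphi(s_0))|f_{p_0}|^2$$
has opposite signs at the ends of some interval $[s_-,s_+]\subset I$.

Let $\eta(p)$ be the orthogonal projection of $p_0$ onto $K_p$. Then $\eta(p)\to p_0$ as $p\to p_1$. So for all $p$ near $p_1$, the function $f_{\eta(p)}$ has no zero in $[s_-,s_+]$, while $\langle f_p,f_{\eta(p)}\rangle$ has one. At that point $f_p$ is both parallel and orthogonal to a nonzero vector, and therefore vanishes. Thus $f_p$ has a real zero for an open set of $p$, contrary to Step 1. Hence $k=1$.

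*Step 3. Proof of (a) and (b).* Let $u_{p'}=u_p$ on $(0,\tau)$. In case (a), $f_{p'}\wedge f_p$ vanishes on $(0,\tau)$, and hence on $\mathbb R$. So $p'\in\mathbb Rp$. In case (b), $\langle b(\cdot),p'\rangle$ changes sign at each $s_j$. So $p'$ and $p$ are orthogonal to the same $n-1$ independent vectors, and again $p'\in\mathbb Rp$. The factor is positive because $u_{-p}=-u_p$. ∎

Define the *contact set*
$$\Gamma_\varepsilon:=\{\eta\in\mathbb S:\ X(\eta,T)=\varepsilon\eta\text{ for some }T>0\}.$$
Thus $\eta\in\Gamma_\varepsilon$ when the ball and some $\mathcal C(T)$ have the common outer normal $\eta$ at the point $\varepsilon\eta$.

**Lemma 2.4 (Contact lemma).** *Let $x=X(p,T)\in E_\varepsilon$, and let $\tau,\eta$ be as in Proposition 2.1(b). Suppose that $(p,\tau)$ or $(e^{A^\top\tau}\eta,\tau)$ is determining. Then $z_{0,x}^*(\tau)$ is a positive multiple of $e^{-A^\top\tau}p$, and $\eta\in\Gamma_\varepsilon$.*

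*Proof.* We have $u_p=u_{e^{A^\top\tau}\eta}$ on $(0,\tau)$, so $e^{-A^\top\tau}p$ is a positive multiple of $\eta$. By Proposition 2.1(a),
$$\varepsilon\eta=z^*_{0,x}(\tau)=X(e^{-A^\top\tau}p,T-\tau)=X(\eta,T-\tau).\qquad∎$$

## 3. Structural lemmas and proof of Theorem 1.1

All the necessity statements pass through the following condition:
$$h_T(p)=\varepsilon|p|\quad\text{for some $T>0$ and all $p$ in a nonempty open set }U\subset\mathbb R^n\setminus\{0\}.\tag{S}$$
Lemmas 3.1 and 3.2 derive (S) from exact truncation. Lemmas 3.3–3.5 classify the systems satisfying (S). We use the polynomials
$$\nu(p)=p^\top p,\qquad q(p)=p^\top Qp,$$
also for complex $p$. The polynomial $\nu$ is irreducible over $\mathbb R$ for $n\ge2$, and over $\mathbb C$ for $n\ge3$.

**Lemma 3.1.** *Suppose that $\operatorname{rank}B\ge2$ and $E_\varepsilon$ is not null, or that $\operatorname{rank}B=1$ and statement (2) of Theorem 1.1 holds. Then $\Gamma_\varepsilon$ is not null in $\mathbb S$.*

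*Proof.* *Step 1. The case $\operatorname{rank}B\ge2$.* Let $\Sigma$ be the null set of nonregular unit vectors. Lemmas 2.3(a) and 2.4 give
$$E_\varepsilon\subset X_\varepsilon\big((\Gamma_\varepsilon\cup\Sigma)\times(0,\infty)\big).$$
By Proposition 2.2(c), $\Gamma_\varepsilon$ is not null.

*Step 2. For $\operatorname{rank}B=1$, there are $\delta>0$ and a nonempty open $W\subset\mathbb S$ such that $(p,\delta)$ is determining for all $p\in W$.* If $\delta$ is small, no function $\langle b(\cdot),p\rangle$ with $p\in\mathbb S$ has $n$ zeros in $[0,\delta]$, counted with multiplicity. Otherwise Rolle's theorem and compactness would give $p\in\mathbb S$ orthogonal to $b,Ab,\dots,A^{n-1}b$, contrary to (H2).

Choose $0<s_1<\dots<s_{n-1}<\delta$. By the choice of $\delta$, the vectors $b(s_1),\dots,b(s_{n-1}),b(\delta)$ are independent. Let $p_0\in\mathbb S$ be orthogonal to the first $n-1$ of them. Then the $s_j$ are zeros of $f_{p_0}$, and they are simple, again by the choice of $\delta$. Simple zeros and linear independence persist for $p$ near $p_0$, so Lemma 2.3(b) applies.

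*Step 3. Conclusion for $\operatorname{rank}B=1$.* Take $R>\varepsilon$ so large that almost every $x$ with $|x|>R$ lies in $E_\varepsilon$, and that $T_\varepsilon^*(x)>\delta$ whenever $|x|>R$. The convex sets $\mathcal C(T)$ increase and exhaust $\mathbb R^n$. Hence $\overline B_R(0)\subset\mathcal C(L)$ for some $L>\delta$.

By Proposition 2.1(a) and Step 2, $X$ is injective on $W\times(L,\infty)$. By invariance of domain, its image $\mathcal O$ is open. It is disjoint from $\overline B_R(0)$, so $\mathcal O\cap E_\varepsilon$ is not null. For $x=X(p,T)$ in this set, with $p\in W$, the pair $(p,T^*_\varepsilon(x))$ is determining. Lemma 2.4 gives
$$\mathcal O\cap E_\varepsilon\subset X_\varepsilon(\Gamma_\varepsilon\times(0,\infty)),$$
and Proposition 2.2(c) completes the proof. ∎

**Lemma 3.2.** *If $\Gamma_\varepsilon$ is not null, then (S) holds.*

*Proof.* Let $Y=\{p\neq0:p/|p|\in\Gamma_\varepsilon\}$ and $T(p)=V_0(\varepsilon p/|p|)$. By (2.1),
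$$X(p,T(p))=\varepsilon p/|p|,\qquad h_{T(p)}(p)=\varepsilon|p|\qquad(p\in Y).\tag{3.1}$$

*Step 1. After removing a null set from $Y$, every $p\in Y$ is regular and satisfies $f_p(0)\neq0$ and $f_p(T(p))\ne0$.* Only the last condition needs an argument, and only in rank one. If $f_p(T(p))=0$, then (2.2) and (3.1) give
$$q(p)\nu(p)=\varepsilon^2\langle Ap,p\rangle^2.$$
This is not a polynomial identity. Otherwise $\nu$ would divide $\langle Ap,p\rangle$, and then $q$, which is impossible in rank one. So its solution set is null.

*Step 2. The time $T(p)$ is constant on a nonnull part of $Y$, and (S) holds.* Let $p_0\in Y$. The function $(p,T)\mapsto h_T(p)$ is analytic near $(p_0,T(p_0))$. This is clear if $f_{p_0}$ has no zero in $[0,T(p_0)]$. Otherwise the rank is one and the zeros are simple and interior. They then depend analytically on $p$, and $h_T(p)$ is a signed sum of integrals of $\langle b(s),p\rangle$ over the intervals that they determine.

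Since $\partial_Th_T(p)=|f_p(T)|>0$ at this point, the implicit function theorem applies. It gives a ball $O\ni p_0$, an open interval $I\ni T(p_0)$ and an analytic $\theta:O\to I$ whose graph is the solution set of $h_T(p)=\varepsilon|p|$ in $O\times I$.

Countably many such products cover $\{(p,T(p)):p\in Y\}$. For one of them, $Y'=\{p\in Y\cap O:T(p)\in I\}$ is not null. By (3.1), $\theta(p)=T(p)$ on $Y'$. Differentiating $h_{\theta(p)}(p)=\varepsilon|p|$ gives
$$X(p,\theta(p))+|f_p(\theta(p))|\,\nabla\theta(p)=\varepsilon p/|p|.$$
By (3.1), $\nabla\theta=0$ on $Y'$. An analytic function on a ball that vanishes on a nonnull set vanishes identically. So $\theta$ is constant, and (S) holds with $U=O$. ∎

**Lemma 3.3.** *Assume (S), and suppose that $(A,B)$ is not rigid. Then*
$$A^\top=-A,\qquad q\circ e^{AT}=q,\qquad Q\text{ is not scalar}.\tag{3.2}$$

*Proof.* Put $q_T(p)=q(e^{-A^\top T}p)$ and $r(p)=-\varepsilon\langle Ap,p\rangle$. On $U$ we have $X(p,T)=\varepsilon p/|p|$, so (2.2) reads
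$$\sqrt{q_T\nu}=\sqrt{q\nu}+r.$$
Squaring twice gives the polynomial identity
$$\big((q_T-q)\nu-r^2\big)^2=4r^2q\nu.\tag{3.3}$$
Thus $\nu$ divides $r^4$. Since $\nu$ is irreducible, $r=c\nu$ for some $c\in\mathbb R$. Hence $A+A^\top=2aI_n$ with $a=-c/\varepsilon$, and $a\le0$ by (H1). As the system is not rigid, $Q$ is not scalar.

Suppose that $c\neq0$. Then (3.3) becomes $(q_T-q-c^2\nu)^2=4c^2q\nu$. So $\nu$ divides $q_T-q-c^2\nu$, and hence $\nu$ divides $q$. This would make $Q$ scalar. Therefore $c=0$, and (3.3) gives $q_T=q$. ∎

**Lemma 3.4.** *Let $n\ge3$, and assume (S) and (3.2). Then*
$$Q=\lambda I_n+\mu\, \xi\xi^\top\quad\text{with }\xi\in\mathbb S,\quad\lambda>0,\quad\mu\neq0,\quad\lambda+\mu\ge0.\tag{3.4}$$

*Proof.* Suppose that (3.4) fails. Since $Q$ is not scalar, one of two cases occurs.

- *Case I:* $Q=bb^\top$ has rank one. Put $g(p)=b^\top p$.
- *Case II:* $Q$ has rank at least two, and all its eigenspaces have dimension at most $n-2$. Put $g=q$.

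We shall continue $h_T$ analytically to a point at which $\sqrt\nu$ is singular.

*Step 1. A Laurent polynomial.* By (3.2), $g\circ e^{AT}=\pm g$. So $s\mapsto g(e^{As}p)$ is $2T$-periodic. Since $A$ is diagonalizable with imaginary spectrum,
$$g(e^{As}p)=G(e^{i\pi s/T},p),\qquad G(w,p)=\sum_{j=-d}^dg_j(p)w^j,$$
for all $s\in\mathbb C$ and $p\in\mathbb C^n$. Here the $g_j$ are complex forms of the same degree as $g$. The coefficients of $g_{-j}$ are conjugate to those of $g_j$, so we may assume that $g_d$ and $g_{-d}$ are both nonzero.

If $d=0$, then $h_T=T\sqrt q$, and (S) makes $Q$ scalar. Hence $d\ge1$. The group law gives
$$g_{\pm d}(e^{At}p)=e^{\pm i\pi dt/T}g_{\pm d}(p),$$
whereas $\nu(e^{At}p)=\nu(p)$. Since $g_{\pm d}$ have degree at most two, neither is divisible by $\nu$.

Let $D(p)$ be the product of $g_d(p)g_{-d}(p)$ with the discriminant of the degree $2d$ polynomial $w^dG(w,p)$. Then
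$$\Omega:=\{p\in\mathbb C^n:D(p)\ne0\}$$
is the set of $p$ for which $G(\cdot,p)$ has $2d$ distinct zeros in $\mathbb C\setminus\{0\}$.

*Step 2. The set $\Omega$ meets $\mathcal N:=\{p\in\mathbb C^n\setminus\{0\}:\nu(p)=0\}$.* All dimensions in this step are complex. As $n\ge3$, the set $\mathcal N$ is the smooth part of an irreducible quadric, so it is a connected manifold of dimension $n-1$. It is invariant under $e^{As}$ for $s\in\mathbb C$. By Step 1, $g_dg_{-d}$ vanishes only on a null subset of $\mathcal N$. It remains to show that, for almost every $p\in\mathcal N$, all complex zeros of $s\mapsto g(e^{As}p)$ are simple.

Split $\{y\in\mathcal N:g(y)=0\}$ into the part $Z_0$ where $\nabla g(y)\in\mathbb Cy$ and the remaining part $Z_1$. Then $Z_1$ is a manifold of dimension $n-2$, or is empty. Put $\Phi(s,y)=e^{-As}y$.

In Case I, $Z_0$ is empty because $\nu(b)\neq0$. In Case II, $Z_0$ consists of eigenvectors of $Q$. The form $\nu$ is nondegenerate on each complexified eigenspace. So each such space meets $\mathcal N$ in a manifold of dimension at most $n-3$, or not at all. In both cases $\Phi(\mathbb C\times Z_0)$ is null in $\mathcal N$.

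Now let $s$ be a multiple zero for some $p\in\mathcal N$, with $y=e^{As}p\in Z_1$. Then $dg_y(Ay)=0$. Also $d\nu_y(Ay)=0$, since $A$ is skew-symmetric. Hence $Ay\in T_yZ_1$. The differential of $\Phi:\mathbb C\times Z_1\to\mathcal N$ at $(s,y)$ has range
$$e^{-As}(T_yZ_1+\mathbb CAy)=e^{-As}T_yZ_1,$$
so $p$ is a critical value. By Sard's theorem, such $p$ form a null set. We may therefore fix $p_*\in\Omega\cap\mathcal N$.

In particular, $D$ is not the zero polynomial. Hence $\Omega$ is connected and contains a real point $p_0\in U$.

*Step 3. The germ of $h_T$ at $p_0$ continues holomorphically along every smooth path in $\Omega$ starting at $p_0$.* Along such a path $p(t)$, $0\le t\le1$, the zeros $w_1(t),\dots,w_{2d}(t)$ of $G(\cdot,p(t))$ move smoothly and remain distinct and nonzero. For real $p$, periodicity gives
$$2h_T(p)=\int_0^{2T}\sqrt{q(e^{As}p)}\,ds.$$

In Case I, the integrand is $|g(e^{As}p)|$. Let $P(s,p)=\int_0^sg(e^{A\sigma}p)\,d\sigma$, an entire function. If $g(e^{As}p_0)$ has no real zero, then $2h_T(p)=\pm P(2T,p)$ near $p_0$, and the claim is clear.

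Otherwise its real zeros are simple. For real $p$ near $p_0$, list the zeros in one period as analytic functions $s_1(p)<\dots<s_l(p)$, and put $s_{l+1}=s_1+2T$. With fixed signs,
$$2h_T(p)=\sum_{j=1}^l\pm\big(P(s_{j+1}(p),p)-P(s_j(p),p)\big).$$
Each $s_j$ is $T/(i\pi)$ times a logarithm of a zero of $G(\cdot,p)$. So each $s_j$, and hence $h_T$, continues along the path.

In Case II, $G(\cdot,p_0)$ is nonnegative on the unit circle and has only simple zeros. It is therefore positive on the circle. For $p$ near $p_0$,
$$h_T(p)=\frac{T}{2\pi i}\oint_{|w|=1}\sqrt{G(w,p)}\,\frac{dw}{w}.\tag{3.5}$$
By the isotopy extension theorem, there is a smooth family of diffeomorphisms $\phi_t$ of $\mathbb C\setminus\{0\}$ with $\phi_0=\mathrm{id}$ and $\phi_t(w_j(0))=w_j(t)$. The function $G(\phi_t(\zeta),p(t))$ has no zero on $[0,1]\times\{|\zeta|=1\}$ and is positive for $t=0$. So it has a continuous square root that is positive for $t=0$.

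For each $t$, this branch extends holomorphically to $w$ near the curve $\gamma_t=\phi_t(\{|\zeta|=1\})$ and $p$ near $p(t)$. Replacing the circle in (3.5) by $\gamma_t$ defines a holomorphic germ at $p(t)$. By Cauchy's theorem, these functions agree for nearby values of $t$. They form the required continuation.

*Step 4. The contradiction.* Continue $h_T$ from $p_0$ to $p_*$, and call the resulting germ $F$. The identity $h_T^2=\varepsilon^2\nu$ persists under continuation, so $F^2=\varepsilon^2\nu$ near $p_*$. Thus $F(p_*)=0$, and
$$2\varepsilon^2p_*=\nabla(F^2)(p_*)=0.$$
This contradicts $p_*\neq0$. ∎

**Lemma 3.5.** *Let $n\ge3$ and $A^\top=-A$, and let $Q$ have the form (3.4). Then (S) fails.*

*Proof.* Assume (S), and put $\xi(s)=e^{-As}\xi\in\mathbb S$. Then
$$\int_0^T\sqrt{\lambda|p|^2+\mu\langle \xi(s),p\rangle^2}\,ds=\varepsilon|p|\qquad(p\in U).\tag{3.6}$$

*Step 1. The case $\lambda+\mu=0$.* The integrand is $\sqrt\lambda\,\rho_s(p)$, where $\rho_s(p)$ is the distance from $p$ to the line $\mathbb R\xi(s)$. The union of these lines over $0\le s\le T$ is closed, and it is null because $n\ge3$. Shrink $U$ so that it avoids this union.

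For the radius $\rho$ in $\mathbb R^l$,
$$\Delta^n\rho=c_l\,\rho^{1-2n},\qquad c_l=\prod_{j=0}^{n-1}(1-2j)(l-1-2j).$$
For $l\in\{n-1,n\}$, we have $c_l=0$ if and only if $l$ is odd. Applying $\Delta^n$ to (3.6) gives
$$\sqrt\lambda\,c_{n-1}\int_0^T\rho_s(p)^{1-2n}\,ds=\varepsilon c_n|p|^{1-2n}.$$
Exactly one side is zero, a contradiction.

*Step 2. Nonvanishing multipliers when $\lambda+\mu>0$.* Let $\sigma$ be the uniform probability measure on $\mathbb S$. The Funk–Hecke theorem [6] gives numbers $m_k$ such that
$$\int_{\mathbb S}\sqrt{\lambda+\mu\langle y,p\rangle^2}\;Y(p)\,d\sigma(p)=m_kY(y)\tag{3.7}$$
for every $y\in\mathbb S$ and every spherical harmonic $Y$ of degree $2k$. We show that $m_k\ne0$ for $k\ge1$.

Take $y=(1,0,\dots,0)^\top$ and $Y(p)=(p_1+ip_2)^{2k}$. Write $p_1+ip_2=\rho e^{i\theta}$ with $0<\rho\le1$. Define $\alpha\in(-1,1)$ by
$$\frac{1-\alpha}{1+\alpha}=\sqrt{1+\mu\rho^2/\lambda}.$$
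Then $\alpha$ has the sign of $-\mu$, and
$$\sqrt{\lambda+\mu\rho^2\cos^2\theta}=\frac{\sqrt\lambda}{1+\alpha}\,|1-\alpha e^{2i\theta}|.$$
Expand $(1-\zeta)^{1/2}=1-\sum_{j\ge1}a_j\zeta^j$. The $a_j$ are positive and decreasing, and their sum is $1$. Multiplying the series at $\zeta=\alpha e^{2i\theta}$ by its conjugate gives
$$\frac1{2\pi}\int_0^{2\pi}|1-\alpha e^{2i\theta}|\,e^{2ik\theta}\,d\theta=\alpha^k\Big(-a_k+\sum_{j\ge1}a_ja_{j+k}\alpha^{2j}\Big).$$
The bracket is at most $-a_k(1-\alpha^2)<0$. So the average in $\theta$ of the integrand in (3.7) is real and nonzero, with a sign independent of $\rho$. Hence $m_k\neq0$.

*Step 3. The contradiction when $\lambda+\mu>0$.* Both sides of (3.6) are now analytic on the connected set $\mathbb R^n\setminus\{0\}$, so (3.6) holds on all of $\mathbb S$. Integrate it against a harmonic $Y$ of degree $2k\ge2$. By Step 2, $\int_0^TY(\xi(s))\,ds=0$.

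Harmonics of even degree span a dense subspace of the even continuous functions on $\mathbb S$. Hence every such function $\psi$ satisfies
$$\frac1T\int_0^T\psi(\xi(s))\,ds=\int_{\mathbb S}\psi\,d\sigma.$$
Let $\psi$ be the distance to $\{\pm \xi(s):0\le s\le T\}$. The left side is zero. The right side is positive, because a smooth curve is null in $\mathbb S$ when $n\ge3$. ∎

*Proof of Theorem 1.1.* *Step 1. Each of (2), (3), and (5) with $\operatorname{rank}B\ge2$ implies (S).* For (2), apply Lemmas 3.1 and 3.2. For (5), Proposition 2.2(b) shows that $E_\varepsilon$ is not null, and the same lemmas apply.

For (3), let $V_0=T$ on a nonempty relatively open subset $W$ of $\{|x|=\varepsilon\}$. Write $y\in W$ as $X(p,T)$. Then $y$ maximizes $\langle p,\cdot\rangle$ over $\mathcal C(T)\supset W$, so $p$ is parallel to $y$. By (2.1), it is a positive multiple of $y$. Hence $h_T(y)=|y|^2=\varepsilon|y|$, and (S) holds on the cone over $W$.

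*Step 2. Condition (S) implies (4).* Suppose that the system is not rigid. Lemma 3.3 gives (3.2), and Lemmas 3.4 and 3.5 exclude $n\ge3$. So $n=2$ and $A=\omega J$. If $\omega=0$, then $h_T=T\sqrt q$, and (S) would make $Q$ scalar. Thus $\omega\neq0$.

The rotation $e^{AT}$ preserves the two eigenlines of $Q$, so it equals $\pm I_2$. Hence $T=k\pi/|\omega|$ for an integer $k\ge1$. For such $A$ and $T$, a change of variable gives
$$h_T(p)=\frac{k|p|}{|\omega|}\int_0^\pi\big|B^\top(\cos\theta,\sin\theta)^\top\big|\,d\theta\qquad(p\in\mathbb R^2).\tag{3.8}$$
Comparison with (S) gives (1.3).

*Step 3. Statement (4) implies (1), (3) and the final assertion.* There is $T>0$ with $h_T(p)=\varepsilon|p|$ for all $p$. In the resonant case this is (3.8). In the rigid case,
$$h_T(p)=\sqrt\beta\,|p|\int_0^Te^{-as}\,ds,$$
and the integral takes every positive value because $a\le0$.

Thus $\mathcal C(T)=\overline B_\varepsilon(0)$, and $X(\eta,T)=\varepsilon\eta$ for every $\eta\in\mathbb S$. So $V_0=T$ on the whole sphere $\{|x|=\varepsilon\}$, which gives (3).

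Let $|x|>\varepsilon$. The trajectory $z^*_{0,x}$ meets this sphere at a time $t\ge T^*_\varepsilon(x)$, so $V_0(x)=t+T\ge T^*_\varepsilon(x)+T$. The reverse inequality follows by concatenating controls. Hence $V_0(x)=T^*_\varepsilon(x)+T$, and $x\in E_\varepsilon$ by Proposition 2.1(c).

Since (1) implies (2) and (5), the proof is complete. ∎

## 4. Proofs of Corollary 1.3 and Theorem 1.4

*Proof of Corollary 1.3.* Replacing $(A,B)$ by $(cA,cB)$ with $c>0$ rescales time and leaves $E_\varepsilon$ unchanged. So we may assume $\operatorname{tr}Q=1$. The parameters $\vartheta=(A,Q,\varepsilon)$ then range over a semialgebraic set of dimension at most
$$n^2+\tfrac12n(n+1)=N-1.$$

For $L\in\mathbb N$, let $\mathcal E_{L,\vartheta}\subset\mathbb R^n$ be the fibre of $\mathcal E_L$ over $\vartheta$. Let $\Pi_L$ be the set of parameters for which this fibre has dimension at most $n-1$. By Proposition 2.2(a) and (D3), the set
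$$\{(\vartheta,x_1,\dots,x_N):\ \vartheta\in\Pi_L,\ \ x_1,\dots,x_N\in\mathcal E_{L,\vartheta}\}$$
is definable and has dimension at most $(N-1)+N(n-1)=Nn-1$. Its projection $\mathcal Z_L$ to $(\mathbb R^n)^N$ is therefore null. The null set $\bigcup_L\mathcal Z_L$ depends only on $n$.

Take a tuple outside this union. Suppose that all $x_i$ lie in $E_\varepsilon$, for a system and a tolerance as in the statement. For large $L$, all $x_i$ lie in $\mathcal E_{L,\vartheta}$. Hence $\vartheta\notin\Pi_L$, and $E_\varepsilon$ has dimension $n$. Statement (5) holds, and Theorem 1.1 gives the others. ∎

*Proof of Theorem 1.4.* Put $M=Q$ if $Q$ is not scalar, and $M=A+A^\top$ otherwise. Since the system is not rigid, $M$ is not scalar. Its eigenvectors therefore form a null set.

*Step 1. Almost every $x$ equals $X(p,T)$ for some $(p,T)$ with the following properties:*

- *$e^{-A^\top T}p$ is not an eigenvector of $M$;*
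- *there is $t_0\in[0,T)$ such that $f_p$ has no zero in $[t_0,T]$ and $(p,\tau)$ is determining for all $\tau>t_0$;*
- *if $\operatorname{rank}B\ge2$, one can take $t_0=0$.*

By Lemma 2.3 and Fubini's theorem, almost every $(p,T)\in\mathbb S\times(0,\infty)$ has the first property, has $p$ regular, and satisfies $f_p(0)\ne0$ and $f_p(T)\ne0$. The remaining pairs have a null image, by Proposition 2.2(c). Since $X$ maps onto $\mathbb R^n\setminus\{0\}$, this settles the case $\operatorname{rank}B\ge2$.

In rank one, consider the open set of pairs $(p,T)$ for which all zeros $s_j$ of $f_p$ in $[0,T]$ are simple and interior. On this set,
$$X(p,T)=\int_0^Tb(s)\operatorname{sign}\langle b(s),p\rangle\,ds$$
is smooth, and locally it depends on $p$ only through the $s_j$. Its derivative with respect to $s_j$ is $\pm2b(s_j)$. If the $b(s_j)$ span a space of dimension less than $n-1$, then $(p,T)$ is a critical point of $X$. By Sard's theorem, the corresponding states form a null set. For the other pairs, take $t_0<T$ larger than every $s_j$ and apply Lemma 2.3(b).

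*Step 2. For $x$ as in Step 1, only finitely many $\varepsilon$ satisfy both $x\in E_\varepsilon$ and $T^*_\varepsilon(x)>t_0$.* Write $z=z^*_{0,x}$ and $p(t)=e^{-A^\top t}p$. For each such $\varepsilon$, Lemma 2.4 shows that $z\wedge p(\cdot)$ vanishes at $T_\varepsilon^*(x)$. These times are distinct, because $|z(T_\varepsilon^*(x))|=\varepsilon$.

The restriction of $z$ to $[t_0,T]$ extends analytically to a neighbourhood of this interval. So if there were infinitely many such times, we would have $z(t)=\kappa(t)p(t)$ on $[t_0,T]$ with $\kappa$ analytic. Here $\kappa(T)=0$, and $\kappa(t)\neq0$ for $t<T$. Substitution into (1.1) gives
$$\frac{Qp(t)}{|B^\top p(t)|}=\kappa(t)(A+A^\top)p(t)-\kappa'(t)p(t),\qquad t_0\le t\le T.$$
At $t=T$, this shows that $p(T)$ is an eigenvector of $Q$. If $Q$ is scalar, it shows that $p(t)$ is an eigenvector of $A+A^\top$ for $t_0\le t<T$, and by continuity for $t=T$. In either case $p(T)$ is an eigenvector of $M$, contrary to Step 1.

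*Step 3. Conclusion.* If $\operatorname{rank}B\ge2$, then $t_0=0$, and Step 2 gives the finiteness assertion. In every rank, if $x\in E_\varepsilon$ and $\varepsilon<\min_{[0,t_0]}|z|$, then $T^*_\varepsilon(x)>t_0$. By Step 2 there are only finitely many such $\varepsilon$, which gives $\varepsilon_x$. ∎

## 5. Illustrations

The three examples below satisfy (H1) and (H2). They show that the exception and the restrictions in Theorem 1.1 are needed.

**1. Resonance.** Let $A=J$ and $B=(0,1)^\top$. The integral in (1.3) equals $2$. So exact truncation holds for all $|x|>\varepsilon$ if and only if $\varepsilon=2k$ for an integer $k\ge1$. In that case $T^*_\varepsilon(x)=V_0(x)-k\pi$. The system is not rigid.

**2. Sharpness of the dimension bound.** Let $A=0$ and $B=\operatorname{diag}(1,\dots,1,2)$. This system is neither rigid nor resonant. Suppose that $x_n=0$ and $|x|>\varepsilon$. Along every trajectory,
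$$\frac{d}{dt}\Big\langle z,\frac{x}{|x|}\Big\rangle=\Big\langle u,\frac x{|x|}\Big\rangle\ge-1.$$
So the constant control $-x/|x|$ is optimal for both targets. Thus $E_\varepsilon\supset\{x_n=0,\ |x|>\varepsilon\}$, and $E_\varepsilon$ has dimension exactly $n-1$.

After a rotation, this hyperplane contains any $n-1$ given states. So no $n-1$ nonzero states can serve as a test in Corollary 1.3. We do not claim that the number $N$ given there is optimal.

**3. Rank one.** Let $B=bv^\top$ with $|v|=1$, and suppose that $\varepsilon\langle Ab,b\rangle<|b|^3$. We show that $E_\varepsilon$ has interior points.

Put $y=\varepsilon b/|b|$. Under the control $-v$, the derivative of $|z|$ at $y$ is $\varepsilon\langle Ab,b\rangle/|b|^2-|b|<0$. Hence, as $x\to y$ with $|x|>\varepsilon$, the time $T^*_\varepsilon(x)$ tends to $0$ and the terminal state tends to $y$. By Proposition 2.1(b), $u^*_{\varepsilon,x}\equiv-v$ for such $x$ near $y$.

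Now write $x=X(p,T)$ with $p\in\mathbb S$. Outside the ball, $V_0$ is bounded below by some $T_1>0$. So $\langle p,x\rangle=h_T(p)\ge c$, where $c=\min_{\mathbb S}h_{T_1}>0$. If $|x-y|<c/2$, then $\langle p,y\rangle\ge c/2$. Hence $\langle b(s),p\rangle>0$ on an interval $[0,\delta]$ independent of $x$, and $u^*_{0,x}=-v$ there.

Thus $E_\varepsilon$ contains every point outside the ball that is close enough to $y$. A rank-one system is never rigid when $n\ge2$, and small tolerances are not resonant. So for every rank-one system and all small $\varepsilon$, statement (5) holds while (1)–(4) fail.
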